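# Recovering Multivariate Return Distributions from a Kernel Bellman Residual: Sharp Rates for Signed Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi, Zheng and Zhu (2026) proved that a Matérn Bellman residual $\varepsilon$ implies a Wasserstein error $O(\varepsilon^\rho)$, with $\rho=(r-1)/(d+2r)<1/2$, for probability laws on $\mathbb R^d$ with Sobolev densities and $r$ moments. We determine the best accuracy that such a residual can certify. It is attained by one explicit thresholding rule, which accepts signed and atomic candidates and uses only the kernel, the discount factor $\gamma$ and $\varepsilon$. Under the reward conditions of the earlier theorem, the recovered law has error $O(\varepsilon^{2\rho})$. If the rewards are also bounded, the error is $\varepsilon\exp\{O(\sqrt{\log(1/\varepsilon)})\}$ in every dimension. For mixed rewards we obtain the exact Hölder exponent, which depends on $\gamma$. All of these rates have matching lower bounds up to constant factors.

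*Keywords:* Distributional Reinforcement Learning, Bellman Residual, Kernel Mean Embeddings, Matérn Kernels, Optimal Recovery

## 1 Introduction

The conditional law of a discounted return is the fixed point of a Wasserstein contraction (Rösler, 1992; Bellemare et al., 2017). With vector-valued rewards, it is computationally easier to measure violations of the fixed-point equation by a maximum mean discrepancy (MMD). One must then ask what a small MMD residual reveals about the return law.

The main theorem of Mohammadi, Zheng and Zhu (2026, Theorem 3.2), hereafter MZZ, answers this for Matérn kernels. On a Bellman-invariant set of laws with bounded Sobolev norms and $r$-th moments, the fixed point is unique, and a residual $\varepsilon$ gives $W_1$ error $O(\varepsilon^\rho)$. Their algorithm, KE-DRL, outputs signed atomic measures, which the theorem does not cover. Moreover, $\rho$ stays below $1/2$ however regular the rewards are.

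The exponent comes from a comparison of $W_1$ with MMD by Vayer and Gribonval (2023). Related comparisons for energy kernels appear in Modeste and Dombry (2024) and Letrouit and Mérigot (2026). Pegoraro (2026) obtained sharp comparisons for signed measures on a ball, where the $W_1$ exponent for a Matérn kernel of smoothness $\nu$ is $1/(\nu+d/2)$. Another line of work chooses kernels for which the Bellman operator contracts (Wiltzer et al., 2024; Hong et al., 2025). Bounded radial kernels such as the Matérn do not give a global contraction (Debes and Tuytelaars, 2026).

A comparison between arbitrary laws ignores the fact that a return is a sum. About $\log\omega/\log(1/\gamma)$ successive rewards damp its Fourier transform at frequency $\omega$, so high-frequency content that the kernel barely detects is mostly absent from the true law. Smoothing by iteration of a distributional equation is a known idea (Fill and Janson, 2000; Leckey, 2016). For return densities, see Gerstenberg et al. (2024) and *Spectral Distributional Reinforcement Learning* (2026). We quantify this smoothing sharply and combine it with a frequency splitting of the residual, which takes the place of the missing contraction.

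The paper makes three contributions.

**(i)** We bound the error of a law recovered from a signed candidate, with no invariant set and no smoothness condition on the candidate. Under the reward conditions of MZZ the exponent doubles. For bounded rewards with Sobolev densities the bound is almost linear.

**(ii)** We prove matching lower bounds over a scale of reward classes that runs from Sobolev densities to arbitrary laws.

**(iii)** We obtain sharp rates for density recovery, and we show that the almost linear rate is impossible without a recovery step.

Section 2 defines the residual and the recovery rule. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Policy Evaluation with Signed Candidates

Let $\mathcal X$ be a Borel set of state-action pairs, and fix a target policy and $\gamma\in(0,1)$. A *model* is a Markov kernel giving the law of $(R_n,X_{n+1})\in\mathbb R^d\times\mathcal X$ given $X_n$. Write $F_{x,x'}$ for the law of $R_0$ given $(X_0,X_1)=(x,x')$, and $P_x$ for the law of $\sum_{n\ge0}\gamma^nR_n$ given $X_0=x$.

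**Notation.** Densities are identified with measures, so $\|\sigma\|_1$ is the total variation norm. We write $\hat\sigma(\xi)=\int e^{-i\xi\cdot z}d\sigma(z)$, $B_t$ for the closed centered ball of radius $t$, and $D_c\sigma$ for the image of $\sigma$ under $z\mapsto cz$. For $\sigma$ of mass zero,
$$\|\sigma\|_W=\sup\Big\{\int g\,d\sigma:\operatorname{Lip}(g)\le1\Big\}.$$
On differences of probability laws this norm equals $W_1$.

A *candidate* is a measurable family $Q=(Q_x)$ of signed measures with $\sup_x\int(1+|z|)\,d|Q_x|<\infty$. The Bellman operator is $(\mathcal TQ)_x=\mathbb E_x[\delta_{R_0}*D_\gamma Q_{X_1}]$. By the Markov property, $\mathcal TP=P$ and
$$(\mathcal T^nQ)_x=\mathbb E_x\big[\delta_{Z_n}*D_{\gamma^n}Q_{X_n}\big],\qquad Z_n=\sum_{i<n}\gamma^iR_i.\tag{1}$$

### 2.2 The Embedding Residual

Let $k$ be the Matérn kernel with smoothness $\nu>1$ and length scale $\ell$, normalized so that $k(z,z)=1$. Put $\alpha=\nu+d/2$ and $\lambda=2\nu/\ell^2$. The embedding of $\sigma$ has squared norm
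$$\|\sigma\|_k^2=\iint k\,d\sigma\,d\sigma=\frac{w_0}{(2\pi)^d}\int\frac{|\hat\sigma(\xi)|^2}{(\lambda+|\xi|^2)^\alpha}\,d\xi,\tag{2}$$
where $w_0>0$ is the normalizing constant. Define the residual and its discounted average by
$$\operatorname{Res}(x)=\|Q_x-(\mathcal TQ)_x\|_k+|Q_x(\mathbb R^d)-1|,$$
$$\overline{\operatorname{Res}}(x)=(1-\gamma)^2\sum_{n\ge0}(n+1)\gamma^n\,\mathbb E_x\operatorname{Res}(X_n).$$
The weights, which are those of Munos and Szepesvári (2008), sum to one. Hence $\overline{\operatorname{Res}}(x)\le\sup\operatorname{Res}$. For probability-valued candidates, this supremum is the residual in the theorem of MZZ.

### 2.3 Post-Estimation Recovery

Every centered ball supports an even smooth probability density $h$ with
$$|\hat h(\xi)|\le Ce^{-c\sqrt{|\xi|}}.\tag{3}$$
To see this, take the law of $a\sum_{n\ge1}n^{-2}U_n$, with $a$ small and $U_n$ independent and uniform on $[-1,1]^d$. Its transform is bounded by $\prod_n\min\{1,n^2/(a|\xi|_\infty)\}$.

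Choose $h$ supported in $B_{1/2}$ and define $\varphi$ by $\hat\varphi=\mathbf 1_{B_{3/2}}*h$. Then $0\le\hat\varphi\le1$, with $\hat\varphi=1$ on $B_1$ and $\hat\varphi=0$ outside $B_2$. The function $\varphi$ is real, even and Schwartz, and $|\varphi(z)|\le Ce^{-c\sqrt{|z|}}$. Write $\varphi_\omega(z)=\omega^d\varphi(\omega z)$, and use the same scaling notation for
$$\psi=\varphi-\varphi_{1/2},\qquad\zeta=\varphi_2-\varphi_{1/4}.$$
The transform $\hat\psi$ is supported in $\{1/2\le|\xi|\le2\}$, where $\hat\zeta=1$. Also $\hat\zeta=0$ on $B_{1/4}$.

**Algorithm 1 (Bandwise recovery).** The inputs are $Q_x$ and a tolerance $\varepsilon>0$.

1. Set $Q_x^\circ=Q_x+\{1-Q_x(\mathbb R^d)\}\delta_0$.
2. For $j\ge1$, set
$$y_j=\psi_{2^j}*Q^\circ_x,\qquad\tau_j=\frac{4(2+\lambda/2)^\alpha}{\sqrt{w_0}\,\gamma(1-\gamma)^2}\,2^{j\alpha}\varepsilon.$$
3. If $\|y_j\|_2\le\tau_j$, set $g_j=0$. Otherwise set $g_j=\operatorname{sign}(y_j)(|y_j|-t_j)_+$, with $t_j>0$ chosen so that $\|y_j-g_j\|_2=\tau_j$.
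4. Form $\tilde p_x=\varphi*Q_x^\circ+\sum_{j\ge1}\zeta_{2^j}*g_j$.
5. Return a probability law $P^{\rm rec}_x$ that minimizes $\|\cdot-\tilde p_x\|_W$ to within $\varepsilon$.

Since $\|y_j\|_2=O(2^{jd/2})$ and $\alpha>d/2$, only finitely many $g_j$ are nonzero. The function $\tilde p_x$ has integral one and a finite first moment.

Soft thresholding for optimal recovery is due to Donoho (1995). Multiscale bounds for $W_1$ are standard (see Niles-Weed and Berthet, 2022). Kanagawa and Fukumizu (2014) studied recovery from Gaussian embeddings.

## 3 Fixed-Point Identification and Sharp Residual Bounds

### 3.1 Wasserstein Recovery

**Assumption 3.1 (Reward class).** Fix $r\in(1,\infty]$, $q\in[0,1]$ and $s,b,m>0$. For every $x$:

(i) Given $X_0=x$, the $L^r$ norm of $|R_0|$ is at most $m$.

(ii) There is a jointly measurable decomposition $F_{x,x'}=S_{x,x'}+f_{x,x'}\,dz$ into nonnegative parts such that
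$$\mathbb E_x\|S_{x,X_1}\|_1\le q,\qquad\mathbb E_x\|f_{x,X_1}\|_{H^s}\le b.$$

The part $S$ is arbitrary and may be atomic. For $q=1$, condition (ii) is empty. The reward conditions under which MZZ identify their fixed point with the return law imply Assumption 3.1 with $q=0$, $r<\infty$ and $s\ge\alpha$.

Fix $M\ge1$. For $r<\infty$, let $K_r$ be the set of candidates with $\sup_x\int(1+|z|)^r\,d|Q_x|\le M$. Let $K_\infty$ be the set of candidates supported in $B_M$. A KE-DRL fit with atoms in $B_M$ belongs to $K_\infty$ whatever the signs and sizes of its coefficients. Some tail restriction is needed, because $N(0,t^2I)$ has residual $O(t^{-d/2})$ in every model.

Set $\rho=(r-1)/(d+2r)$, with $\rho=1/2$ when $r=\infty$. Set $\kappa=\log(1/\gamma)$ and, for $q>0$, $\beta=\log(1/q)/\kappa$. Define
$$\Omega=\begin{cases}\varepsilon^{-1/(\alpha+\beta)},&q>0,\\[2pt]\exp\sqrt{(2\kappa/s)\log(1/\varepsilon)},&q=0,\end{cases}\qquad\Psi(\varepsilon)=\varepsilon^{2\rho}+\varepsilon\,\Omega^{\alpha-1}.$$
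Constants $c,C$ depend only on $d,\nu,\ell,\gamma,q,r,s,b,m,M$.

**Theorem 3.2 (Sharp stability of the Bellman fixed point).** Under Assumption 3.1, the following hold.

(a) *Lipschitz bound.* Any two candidates satisfy
$$\sup_x\|(\mathcal TQ-\mathcal TQ')_x\|_k\le\gamma^{-d/2}\sup_x\|Q_x-Q'_x\|_k.$$

(b) *Identification.* The return law $P$ is the unique candidate with $\operatorname{Res}\equiv0$.

(c) *Residual bound.* If $Q\in K_r$, $0<\varepsilon\le1/2$ and $\overline{\operatorname{Res}}(x)\le\varepsilon$, then
$$W_1(P^{\rm rec}_x,P_x)\le C\,\Psi(\varepsilon).$$

(d) *Optimality.* Let $\mathcal X$ be infinite, and let $b$ and $M$ be sufficiently large in terms of $d,\gamma,r,s,m$. For every sufficiently small $\varepsilon$ there are two models satisfying Assumption 3.1, a probability-valued $Q\in K_r$ and an input $x_0$ with the following properties. The function $\operatorname{Res}$ is the same in both models and is bounded by $\varepsilon$, while the two return laws satisfy
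$$W_1(P^+_{x_0},P^-_{x_0})\ge c\,\Psi(\varepsilon).$$

By (d), no rule based on the candidate and its residual function can improve the order in (c), even if it knows the reward class. Algorithm 1 attains this order without knowing the class. Explicitly:

| Rewards | Optimal $W_1$ error |
|---|---|
| Sobolev density, $r<\infty$ moments | $\varepsilon^{2(r-1)/(d+2r)}$ |
| Sobolev density, bounded | $\varepsilon\exp\big\{(\alpha-1)\sqrt{(2/s)\log(1/\gamma)\log(1/\varepsilon)}\big\}$ |
| Arbitrary part of mass $q\in(0,1]$ | $\varepsilon^{\min\{2\rho,\,(\beta+1)/(\beta+\alpha)\}}$ |

The first row doubles the exponent of MZZ, and it needs only $s>0$. For bounded rewards, the last row equals the generic order $\varepsilon^{1/\alpha}$ of Pegoraro (2026) at $q=1$. For every $q<1$ it is strictly better, and its exponent tends to one as $\gamma\to1$. For example, with $d=3$, $\nu=5.5$ and $q=1/2$, the exponent is $0.56$ at $\gamma=0.9$ and $0.92$ at $\gamma=0.99$, whereas $1/\alpha=1/7$.

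Parts (a) and (b) are elementary. Part (a) sharpens the constant in a pushforward lemma of MZZ, and signed candidates of mass one were used by Wiltzer et al. (2024). The new content is in (c) and (d).

Part (c) also applies to an averaged loss. Suppose, as in Hong et al. (2025), that every transition law is bounded by $C_G\,G$ for a weighting distribution $G$. Then
$$\overline{\operatorname{Res}}(x)\le\operatorname{Res}(x)+\sqrt{C_G}\,\|\operatorname{Res}\|_{L^2(G)}.$$
The last norm is controlled by the population Bellman loss and mass penalty of KE-DRL.

### 3.2 Densities and Unprocessed Candidates

The same algorithm recovers the return density.

**Corollary 3.3 (Density recovery).** Let Assumption 3.1 hold with $r=\infty$ and $q<1$. Then every $P_x$ has a density. If $Q\in K_\infty$ and $\sup\operatorname{Res}\le\varepsilon\le1/2$, then
$$\sup_x\|\tilde p_x-P_x\|_1\le C\varepsilon\,\Omega^\alpha.$$
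This order is optimal in the sense of Theorem 3.2(d).

The next result concerns the candidate itself, with no recovery step.

**Proposition 3.4 (Unprocessed candidates).** Let $r<\infty$ and $s\ge\alpha$.

(i) In the setting of Theorem 3.2(c), suppose $Q_x$ and $P_x$ are probability densities with $H^s$ norms at most $b$. Then $W_1(Q_x,P_x)\le C\varepsilon^{\min\{2\rho,\,r/(d+2r)\}}$.

(ii) There is a model with a smooth, compactly supported reward density for which the following holds. For all small $\varepsilon$, some probability-valued candidate has $\sup\operatorname{Res}\le\varepsilon$ and $W_1(Q_x,P_x)\ge c\,\varepsilon^{(s+1)/(s+\alpha)}$. These candidates have uniformly bounded supports and $H^s$ norms.

Part (i), applied with $q=1$, contains the residual bound of MZZ up to its constant. Indeed, their invariance assumption bounds the $r$-th moment of the reward, and the exponent in (i) exceeds $\rho$.

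Part (ii) limits what any sharper comparison of $W_1$ with MMD on their class could achieve. For $d=3$, $\nu=5.5$, $s=7$ and $r=10$, the MZZ exponent is $9/23$. No bound for the unprocessed candidate can have an exponent above $4/7$. The recovered law has exponent $18/23$.

## 4 Discussion and Conclusion

Two obstructions determine the accuracy that a Matérn residual certifies. Thinly spread tail mass gives the term $\varepsilon^{2\rho}$. Oscillation that survives the later rewards gives the term $\varepsilon\Omega^{\alpha-1}$. Bandwise thresholding attains both limits at once.

The results concern the population residual, and estimating it from offline data is a separate problem. They are sharp in $\varepsilon$, but we have not optimized the dependence of the constants on $\gamma$ or $d$. A reward with a count-valued coordinate has $q=1$, so it is covered but gains nothing from our smoothing estimate.

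## References

- Bellemare, M., Dabney, W. and Munos, R. (2017). A distributional perspective on reinforcement learning. *ICML*.
- Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59.
- Debes, B. and Tuytelaars, T. (2026). Bellman contraction under MMD: A unified framework. arXiv:2611.17116.
- Donoho, D. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* 41.
- Fill, J. and Janson, S. (2000). Smoothness and decay properties of the limiting Quicksort density function. In *Mathematics and Computer Science*, Birkhäuser.
- Gerstenberg, J., Neininger, R. and Spiegel, D. (2024). On policy evaluation algorithms in distributional reinforcement learning. arXiv:2407.14175.
- Hong, S., Qi, Z. and Wong, R. (2025). Distributional off-policy evaluation with Bellman residual minimization. arXiv:2402.01900.
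- Kanagawa, M. and Fukumizu, K. (2014). Recovering distributions from Gaussian RKHS embeddings. *AISTATS*.
- Leckey, K. (2016). On densities for solutions to stochastic fixed point equations. arXiv:1604.05787.
- Letrouit, C. and Mérigot, Q. (2026). Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029.
- Modeste, T. and Dombry, C. (2024). Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *JMLR* 25.
- Mohammadi, M., Zheng, Q. and Zhu, R. (2026). Vector-valued distributional reinforcement learning policy evaluation: A Hilbert space embedding approach. arXiv:2601.18952.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR* 9.
- Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
- Pegoraro, M. (2026). Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715.
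- Rösler, U. (1992). A fixed point theorem for distributions. *Stochastic Process. Appl.* 42.
- *Spectral Distributional Reinforcement Learning: A Statistical Analysis* (2026). arXiv:2612.26577.
- Vayer, T. and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR* 24.
- Wiltzer, H., Farebrother, J., Gretton, A. and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328.

---

# Supplementary Material

Throughout, $\theta=2r/(d+2r)$, with $\theta=1$ when $r=\infty$. For $r<\infty$ we have $\theta>2\rho$ and
$$\inf_{t>0}\,(\delta t^{d/2}+t^{-r})\le2\delta^\theta\qquad(\delta>0).\tag{S1}$$

## S1 Additional Mathematical Derivations

### S1.1 Elementary Norm Estimates

All norms used below are translation invariant and convex, so bounds on them pass through the expectation in (1). Let $\sigma$ have a finite first moment. If it has mass zero, then
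$$\|D_c\sigma\|_W=c\|\sigma\|_W,\qquad\|\varphi*\sigma\|_W\le C\|\sigma\|_W,\qquad\|\varphi_\omega*\sigma\|_1+\|\psi_\omega*\sigma\|_1\le C\omega\|\sigma\|_W.\tag{S2}$$
The last bound holds because $\varphi_\omega*g$ and $\psi_\omega*g$ are $C\omega$-Lipschitz when $|g|\le1$.

Since $\int\zeta=0$, every 1-Lipschitz $g$ satisfies $|\zeta_\omega*g|\le C/\omega$. Thus, for $\sigma$ of any mass,
$$\|\zeta_\omega*\sigma\|_W\le C\omega^{-1}\|\sigma\|_1.\tag{S3}$$
For $\omega\ge1$, Plancherel's theorem and (2) give
$$\|\psi_\omega*\sigma\|_2\le w_0^{-1/2}(\lambda+4)^{\alpha/2}\omega^\alpha\|\sigma\|_k.\tag{S4}$$
Replacing $\sigma$ by $D_c\sigma$ in (2) changes the weight to $c^{-d}(\lambda+|\xi|^2/c^2)^{-\alpha}$. Hence, for $0<c\le1$,
$$\|D_c\sigma\|_k\le c^{-d/2}\|\sigma\|_k,\tag{S5}$$
$$\|D_c\sigma\|_k\le(1+\lambda/4)^{\alpha/2}c^\nu\|\sigma\|_k\quad\text{if }\hat\sigma=0\text{ on }B_2.\tag{S6}$$

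The first lemma uses the usual smoothing and truncation of a test function, as in Modeste and Dombry (2024).

**Lemma S1 (Low frequencies).** Let $\sigma$ have mass zero and let $M'\ge1$. Suppose $\int(1+|z|)^r d|\sigma|\le M'$ if $r<\infty$, or that $\sigma$ is supported in $B_{M'}$ if $r=\infty$. Then $\|\varphi_2*\sigma\|_W\le C_{M'}\|\sigma\|_k^{2\rho}$.

*Proof.* Assume $\sigma\neq0$. For a 1-Lipschitz $g$, put $G=\varphi_2*g-(\varphi_2*g)(0)$, so that $\int g\,d(\varphi_2*\sigma)=\int G\,d\sigma$. We have $|G(z)|\le C|z|$, and each derivative of $G$ of positive order is bounded uniformly in $g$.

For $t\ge1$, let $\chi(z)=\hat\varphi(z/t)$. The function $\chi G$ is supported in $B_{2t}$, and its derivatives up to order $\lceil\alpha\rceil$ are at most $Ct$. So $\|\chi G\|_{H^\alpha}\le Ct^{1+d/2}$, and Parseval's identity yields
$$\Big|\int G\,d\sigma\Big|\le Ct^{1+d/2}\|\sigma\|_k+C\int_{|z|>t}|z|\,d|\sigma|.$$
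If $r=\infty$, take $t=M'$. Otherwise the last integral is at most $M't^{1-r}$, and we take $t=(M'/\|\sigma\|_k)^{1/(r+d/2)}$. This is at least one because $\|\sigma\|_k\le\|\sigma\|_1\le M'$. ∎

### S1.2 Splitting the Bellman Error

We propagate the low frequencies of the residual in $\|\cdot\|_W$ and the high frequencies in $\|\cdot\|_k$. Each part decays geometrically in its own norm. Fix $x$ and write $p_j=\psi_{2^j}*P_x$.

**Lemma S2 (Error splitting).** Under the hypotheses of Theorem 3.2(c), one can write $y_j=p_j+u_j+v_j$, where all terms have Fourier support in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$, and
$$\|v_j\|_2\le\tau_j/2,\qquad\|\varphi*(Q^\circ_x-P_x)\|_W+\sum_{j\ge1}2^{-j}\|u_j\|_1\le C\varepsilon^{2\rho}.$$
If $\sup\operatorname{Res}\le\varepsilon$, then also $\sup_j\|u_j\|_1\le C\varepsilon^{2\rho}$.

*Proof.* *Step 1: the residual series.* Let $\Delta=Q^\circ-\mathcal TQ^\circ$. Each $\Delta_{x'}$ has mass zero, and
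$$\|\Delta_{x'}\|_k\le\operatorname{Res}(x')+\mathbb E_{x'}\operatorname{Res}(X_1).$$
Therefore
$$\sum_{n\ge0}(n+1)\gamma^n\,\mathbb E_x\|\Delta_{X_n}\|_k\le\frac{2\varepsilon}{\gamma(1-\gamma)^2}.\tag{S7}$$
Since $2\rho\le1$, Jensen's inequality gives
$$\sum_{n\ge0}(n+1)\gamma^n\,\mathbb E_x\|\Delta_{X_n}\|_k^{2\rho}\le C\varepsilon^{2\rho}.\tag{S8}$$
By telescoping,
$$Q^\circ-P=\sum_{n<N}\mathcal T^n\Delta+\mathcal T^N(Q^\circ-P).\tag{S9}$$
By (1) and (S2), the last term has $W$-norm $O(\gamma^N)$. Its convolution with any fixed $\psi_{2^j}$ therefore tends to zero in $L^1$.

Put $\Delta^{\rm lo}=\varphi_2*\Delta$ and $\Delta^{\rm hi}=\Delta-\Delta^{\rm lo}$, and define
$$u_j=\sum_{n\ge0}\psi_{2^j}*(\mathcal T^n\Delta^{\rm lo})_x,\qquad v_j=\sum_{n\ge0}\psi_{2^j}*(\mathcal T^n\Delta^{\rm hi})_x.$$
The next two steps show that these series converge. Then (S9) gives $y_j=p_j+u_j+v_j$.

*Step 2: high frequencies.* By (1), the transform of $(\mathcal T^n\Delta^{\rm hi})_x$ vanishes on $B_{2\gamma^{-n}}$. So $v_j$ is a finite sum, and $\varphi*(\mathcal T^n\Delta^{\rm hi})_x=0$ for all $n$. Since $\|\Delta^{\rm hi}_{x'}\|_k\le\|\Delta_{x'}\|_k$, the bounds (S4) and (S6) give
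$$\|v_j\|_2\le w_0^{-1/2}(2+\lambda/2)^\alpha\,2^{j\alpha}\sum_n\gamma^{n\nu}\,\mathbb E_x\|\Delta_{X_n}\|_k.$$
This is at most $\tau_j/2$, by (S7) and $\nu>1$.

*Step 3: low frequencies.* Lemma S1 applies to every $\Delta_{x'}$, with $M'=(2M+1)\{1+(1+m)^r\}$ if $r<\infty$ and $M'=M+m$ if $r=\infty$. Thus
$$\|(\mathcal T^n\Delta^{\rm lo})_x\|_W\le C\gamma^n\,\mathbb E_x\|\Delta_{X_n}\|_k^{2\rho}.$$
Together with (S2), (S8), (S9) and Step 2, this bounds $\|\varphi*(Q^\circ_x-P_x)\|_W$.

The transform of $(\mathcal T^n\Delta^{\rm lo})_x$ vanishes for $|\xi|\ge4\gamma^{-n}$. Only indices with $2^j\gamma^n<8$ therefore contribute to $u_j$, and (S2) gives
$$\|u_j\|_1\le C\,2^j\sum_{n:\,2^j\gamma^n<8}\gamma^n\,\mathbb E_x\|\Delta_{X_n}\|_k^{2\rho}.$$
Each $n$ occurs for at most $C(n+1)$ values of $j$, so (S8) bounds $\sum_j2^{-j}\|u_j\|_1$. If $\sup\operatorname{Res}\le\varepsilon$, then $\|\Delta_{X_n}\|_k\le2\varepsilon$, and summing the geometric series gives the last claim. ∎

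### S1.3 Smoothing by Successive Rewards

**Lemma S3 (Decay of the return law).** Under Assumption 3.1, the following hold for all $x$ and $\omega\ge1$.

(i) If $q>0$, then $\|\psi_\omega*P_x\|_1\le C\omega^{-\beta}$. If also $r<\infty$, then $\int|z|^r|\psi_\omega*P_x|\,dz\le C\omega^{-\beta}$.

(ii) If $q=0$ and $r=\infty$, then $\|\psi_\omega*P_x\|_1\le C\exp\{-\frac{s}{2\kappa}\log^2\omega+C\log\omega\}$.

*Proof.* Put $G_{x,x'}=S_{x,x'}+\zeta_\omega*f_{x,x'}$. Since $\zeta_\omega*\psi_\omega=\psi_\omega=D_\gamma\psi_{\gamma\omega}$, the Bellman equation gives
$$\psi_\omega*P_x=\mathbb E_x\big[G_{x,X_1}*D_\gamma(\psi_{\gamma\omega}*P_{X_1})\big].\tag{S10}$$

Write $f=f_{x,X_1}$. Because $\hat\zeta=0$ on $B_{1/4}$, we have $\|\zeta_\omega*f\|_2\le C\omega^{-s}\|f\|_{H^s}$. We bound $\|\zeta_\omega*f\|_1$ by Cauchy–Schwarz on a ball and by a tail estimate outside it.

- If $r<\infty$, both $S_{x,X_1}$ and $|\zeta_\omega*f|$ have expected $r$-th moment at most $C$. Hence $\mathbb E_x\|\zeta_\omega*f\|_1\le C(\omega^{-s}t^{d/2}+t^{-r})$ for every $t>0$, and (S1) applies.
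- If $r=\infty$, the integral of $|\zeta_\omega*f|$ outside $B_{m+1}$ is at most $\int_{|z|>\omega}|\zeta|\le C\omega^{-s}$.

In both cases,
$$\mathbb E_x\|G_{x,X_1}\|_1\le q(\omega):=q+C_1\omega^{-\theta s}.$$
Define
$$N_a(\omega)=\sup_x\int|z|^a|\psi_\omega*P_x|\,dz,\qquad\Pi(\omega)=\prod_{n\ge0:\,\gamma^n\omega\ge1}q(\gamma^n\omega).$$
By (S10), $N_0(\omega)\le q(\omega)N_0(\gamma\omega)$ for $\omega\ge1$. Iterating gives $N_0\le\|\psi\|_1\Pi$. With $L=\log\omega$, the product has $\lfloor L/\kappa\rfloor+1$ factors.

(i) The sum of $(\gamma^n\omega)^{-\theta s}$ over these factors is bounded, so $\Pi(\omega)\le Cq^{L/\kappa}=C\omega^{-\beta}$. For $r<\infty$, convexity gives $|y+\gamma z|^r\le(1-\gamma)^{1-r}|y|^r+\gamma|z|^r$. Inserting this in (S10) yields
$$N_r(\omega)\le CN_0(\gamma\omega)+\gamma\,q(\omega)N_r(\gamma\omega).$$
Dividing by $\Pi(\omega)=q(\omega)\Pi(\gamma\omega)$, we obtain
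$$\frac{N_r(\omega)}{\Pi(\omega)}\le\frac Cq+\gamma\,\frac{N_r(\gamma\omega)}{\Pi(\gamma\omega)}.$$
The ratio is bounded on $[\gamma,1)$, because the return has $L^r$ norm at most $m/(1-\gamma)$. By induction it is bounded on $[1,\infty)$.

(ii) Here $\theta=1$. Comparison with an integral gives $\sum_{n\ge0}(L-n\kappa)_+\ge L^2/(2\kappa)$. Hence $\log\Pi(\omega)\le-sL^2/(2\kappa)+C(L+1)$. ∎

### S1.4 Soft Thresholding

The following is a continuous version of the standard $\ell^1$ cone argument (Candès et al., 2006).

**Lemma S4.** If $u\in L^1$ and $\|y_j-u\|_2\le\tau_j$, then for every set $E$ of finite Lebesgue measure $|E|$,
$$\|g_j-u\|_1\le4\tau_j|E|^{1/2}+2\int_{E^c}|u|.$$

*Proof.* We first show that $\|g_j\|_1\le\|u\|_1$. This is trivial if $g_j=0$. Otherwise $w=y_j-g_j$ satisfies $|w|\le t_j$, $\|w\|_2=\tau_j$ and $\int wg_j=t_j\|g_j\|_1$. Therefore
$$t_j\|u\|_1\ge\int wu=t_j\|g_j\|_1+\tau_j^2+\int w(u-y_j)\ge t_j\|g_j\|_1.$$
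It follows that $\int_{E^c}|g_j|\le\int_{E^c}|u|+\int_E|g_j-u|$, and so
$$\|g_j-u\|_1\le2\int_E|g_j-u|+2\int_{E^c}|u|.$$
Now apply Cauchy–Schwarz with $\|g_j-u\|_2\le2\tau_j$. ∎

## S2 Proofs

### S2.1 Proof of Theorem 3.2(a)–(c)

Part (a) follows from (1) and (S5). For (b), $P$ has zero residual. Conversely, if $\operatorname{Res}\equiv0$, then $Q=Q^\circ$, and $\Delta=0$ by (2). Letting $N\to\infty$ in (S9) gives $Q=P$.

We turn to (c).

*Step 1: an oracle inequality.* Define
$$\mathcal E_j=\inf_E\Big\{\varepsilon2^{j\alpha}|E|^{1/2}+\int_{E^c}|p_j|\Big\}\le\|p_j\|_1.$$
By Lemma S2, Lemma S4 applies to $u=p_j+u_j$. It gives
$$\|g_j-p_j\|_1\le3\|u_j\|_1+C\mathcal E_j.\tag{S11}$$
For all large $J$,
$$\tilde p_x-\varphi_{2^J}*P_x=\varphi*(Q^\circ_x-P_x)+\sum_{j=1}^J\zeta_{2^j}*(g_j-p_j).\tag{S12}$$
Moreover, $\|\varphi_{2^J}*P_x-P_x\|_W\le C2^{-J}$. The last step of Algorithm 1 gives $W_1(P^{\rm rec}_x,P_x)\le2\|\tilde p_x-P_x\|_W+\varepsilon$. Combining these facts with (S3) and Lemma S2,
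$$W_1(P^{\rm rec}_x,P_x)\le C\varepsilon^{2\rho}+C\sum_{j\ge1}2^{-j}\mathcal E_j.$$
It remains to bound the sum by $C\Psi(\varepsilon)$.

*Step 2: $r<\infty$ and $q>0$.* Put $\eta=(\beta+1)/(\beta+\alpha)$, so that $\varepsilon^\eta=\varepsilon\Omega^{\alpha-1}=\Omega^{-\beta-1}$. By Lemma S3, the terms with $2^j>\Omega$ sum to at most $C\varepsilon^\eta$.

For $2^j\le\Omega$, put $\delta_j=\varepsilon2^{j(\alpha+\beta)}\in[\varepsilon,1]$. Take $E=B_t$, and use the weighted bound in Lemma S3 together with (S1):
$$2^{-j}\mathcal E_j\le C2^{-j(\beta+1)}\inf_t\,(\delta_jt^{d/2}+t^{-r})\le C\varepsilon^\eta\delta_j^{\theta-\eta}.$$
If $\theta>\eta$, these bounds form a geometric series with sum at most $C\varepsilon^\eta$. If $\theta\le\eta$, each is at most $C\varepsilon^\theta$. Their sum is then at most $C\varepsilon^\theta\log(1/\varepsilon)\le C\varepsilon^{2\rho}$.

*Step 3: $r<\infty$ and $q=0$.* Assumption 3.1 also holds with any $q'>0$ in place of $q$. Choose $q'$ so small that the corresponding $\eta$ exceeds $2\rho$, and apply Step 2.

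*Step 4: $r=\infty$.* We claim that, for some constant $C_2\ge1$ and all $j$ with $2^j>C_2\Omega$,
$$\|p_j\|_1\le\begin{cases}C2^{-j\beta},&q>0,\\C\varepsilon2^{-j},&q=0.\end{cases}\tag{S13}$$
The first case is Lemma S3(i). For the second, put $L=\log2^j$ and $L_0=\log\Omega$. Then $sL_0^2/(2\kappa)=\log(1/\varepsilon)$ and $L^2-L_0^2\ge L\log C_2$. Lemma S3(ii) gives the claim once $C_2$ is large. In both cases, the terms with $2^j>C_2\Omega$ contribute at most $C\varepsilon\Omega^{\alpha-1}$.

For the remaining terms, choose $\Lambda=C\log^2(1/\varepsilon)$ so that $\int_{|z|>\Lambda}|\psi|\le\varepsilon$. Note that $\Lambda\le C\Omega$. Since $P_x$ is supported in $B_{m/(1-\gamma)}$, the choice $E=B_{m/(1-\gamma)+2^{-j}\Lambda}$ gives
$$\mathcal E_j\le C\varepsilon\big(2^{j\alpha}+2^{j\nu}\Lambda^{d/2}\big).\tag{S14}$$
As $\nu>1$, we conclude that
$$\sum_{2^j\le C_2\Omega}2^{-j}\mathcal E_j\le C\varepsilon\big(\Omega^{\alpha-1}+\Omega^{\nu-1}\Lambda^{d/2}\big)\le C\varepsilon\Omega^{\alpha-1}.\qquad∎$$

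### S2.2 Proof of Theorem 3.2(d)

Oscillatory perturbations are standard witnesses for MMD comparisons (see Pegoraro, 2026). Here the perturbation must also survive convolution with all later rewards.

*Step 1: two models with the same residual.* Take $h$ as in (3), supported in $B_{m/4}$, and let $f$ be the probability density proportional to $e^{-|z|^2}(h*h)(z)$. It is even, smooth and supported in $B_{m/2}$. Its transform is a Gaussian convolved with $\hat h^2$, so
$$0<\hat f(\xi)\le Ce^{-c\sqrt{|\xi|}}.$$
Since $\log\hat f$ is locally Lipschitz and vanishes at zero, for each fixed $t$ there is $c_t>0$ with
$$\prod_{n\ge1:\,\gamma^n|\xi|<t}\hat f(\gamma^n\xi)\ge c_t\qquad\text{for all }\xi.\tag{S15}$$

Choose distinct inputs with deterministic transitions $x_0\to x_1\to x_2\to\cdots$. Let every other input be absorbing, with reward density $f$. The two models share the reward law $F_n$ at $x_n$ for $n\ge1$, and have reward laws $F_0^\pm$ at $x_0$. Let $V$ be the law of $\sum_{n\ge1}\gamma^nR_n$ from $x_0$, and put
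$$U=P^+_{x_0}-P^-_{x_0}=(F_0^+-F_0^-)*V.$$
Take $Q=(P^++P^-)/2$, which lies in $K_r$ for large $M$. In either model its residual is $\|U\|_k/2$ at $x_0$ and zero elsewhere. It therefore suffices to arrange $\|U\|_k\le\varepsilon$, with $\|U\|_W$ at least a constant times the larger term of $\Psi(\varepsilon)$. When $r=\infty$, the second term is the larger.

*Step 2: the tail term, for $r<\infty$.* Let $F_n=f$ for $n\ge1$. For $t\ge1$, set $a=t^{-r}/2$ and
$$F_0^\pm=(1-a)f+a\,\mathcal L\{t(Y\pm me_1/2)\},\qquad Y\sim f,$$
where $e_1$ is the first coordinate vector. The $r$-th moments are at most $(m/2)^r+m^r/2\le m^r$, and the $H^s$ norms are at most $\|f\|_{H^s}$. So Assumption 3.1 holds for every $q$.

We have $\|U\|_k\le C\|U\|_2\le Ct^{-r-d/2}$. Comparing means gives $\|U\|_W\ge mt^{1-r}/2$. The choice $t=(C/\varepsilon)^{1/(r+d/2)}$ yields $\|U\|_k\le\varepsilon$ and $\|U\|_W\ge c\varepsilon^{2\rho}$.

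*Step 3: later rewards that preserve one frequency.* Let $\omega$ be large, $L=\log\omega$, and $I=\{\xi:|\xi-\omega e_1|\le\omega/2\}$. We construct admissible laws $F_n$, $n\ge1$, such that $v=|\hat V(\omega e_1)|$ satisfies
$$\sup_I|\hat V|\le Cv,\qquad v\ge\begin{cases}c\,\omega^{-\beta},&q>0,\\c\exp\{-sL^2/(2\kappa)-CL\},&q=0.\end{cases}\tag{S16}$$

If $q>0$, take $F_n=q\delta_0+(1-q)f$. Then
$$\hat V(\xi)=\prod_{n\ge1}\{q+(1-q)\hat f(\gamma^n\xi)\}.$$
For $|\xi|\ge1$, there are $\kappa^{-1}\log|\xi|+O(1)$ factors with $\gamma^n|\xi|\ge1$. Each lies between $q$ and $q+C/(\gamma^n|\xi|)$. By (S15), the other factors have product in $[c,1]$. Thus $\hat V(\xi)\asymp|\xi|^{-\beta}$, which proves (S16).

If $q=0$, put $\omega_n=\gamma^n\omega$. For a constant $\omega_*\ge1$ fixed below, take
$$F_n=\begin{cases}f(z)\{1+\omega_n^{-s}\sin(\omega_nz_1)\}\,dz,&\omega_n\ge\omega_*,\\f(z)\,dz,&\omega_n<\omega_*.\end{cases}$$
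These are probability densities because $f$ is even. Their $H^s$ norms are bounded because $\|f\sin(tz_1)\|_{H^s}\le Ct^s$ for $t\ge1$.

For $\xi\in I$, both $|\gamma^n\xi|$ and $|\gamma^n(\xi+\omega e_1)|$ are at least $\omega_n/2$. When $\omega_n\ge\omega_*$, the decay of $\hat f$ therefore gives
$$\big|2i\omega_n^s\hat F_n(\gamma^n\xi)-\hat f(\gamma^n(\xi-\omega e_1))\big|\le C_3/\omega_n,$$
with $C_3$ independent of $\omega_*$. Take $\omega_*=\max(1,2C_3)$. The products of $1\pm C_3/\omega_n$ over these indices then lie between positive constants.

Using $\hat f\le\hat f(0)=1$ and (S15), we see that both $v$ and $\sup_I|\hat V|$ are within constant factors of
$$\prod_{n\ge1:\,\omega_n\ge\omega_*}\frac{\omega_n^{-s}}2.$$
This product has at most $L/\kappa$ factors, and $\sum_{n\ge1}(L-n\kappa)_+\le L^2/(2\kappa)$. This proves (S16).

*Step 4: the oscillation term.* Take $F_0^\pm=f(z)\{1\pm a\sin(\omega z_1)\}\,dz$ with $a>0$. If $q>0$, these laws are admissible for $a\le q$, with smooth part $(1-q)f$. If $q=0$, they are admissible for $a\le\omega^{-s}$. We have
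$$\hat U(\xi)=-ia\{\hat f(\xi-\omega e_1)-\hat f(\xi+\omega e_1)\}\hat V(\xi).$$
The two terms have equal norms in (2), by symmetry. Splitting the integral of the first over $I$ and its complement, and using (S16), gives for large $\omega$
$$\|U\|_k\le Ca\big(v\omega^{-\alpha}+e^{-c\sqrt\omega}\big)\le C_4\,av\,\omega^{-\alpha}.$$
Also $|\hat U(\omega e_1)|\ge av/2$. Testing against $\cos(\omega z_1+\phi)$ with a suitable phase $\phi$ gives $\|U\|_1\ge av/2$ and $\|U\|_W\ge av/(2\omega)$.

Choose $\omega=c_0\Omega$ and $a=\varepsilon\omega^\alpha/(C_4v)$, where $c_0<1$ is a small constant. Then
$$\|U\|_k\le\varepsilon,\qquad\|U\|_W\ge c\,\varepsilon\Omega^{\alpha-1},\qquad\|U\|_1\ge c\,\varepsilon\Omega^\alpha.\tag{S17}$$

It remains to check that $a$ is admissible. If $q>0$, then $a\le Cc_0^{\alpha+\beta}\le q$ for small $c_0$. If $q=0$, put $L_0=\log\Omega$. Then $L_0^2-L^2\ge L\log(1/c_0)$, so
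$$a\omega^s\le C\exp\Big\{-\frac s{2\kappa}(L_0^2-L^2)+CL\Big\}\le1$$
for small $c_0$ and all sufficiently small $\varepsilon$. ∎

### S2.3 Proof of Corollary 3.3

Since $q<1$, the bound (S13) gives $\sum_{2^j>C_2\Omega}\|p_j\|_1\le C\varepsilon\Omega^\alpha$. In particular, $\varphi*P_x+\sum_jp_j$ converges in $L^1$, so $P_x$ has a density. Adding (S14) over the remaining bands gives $\sum_j\mathcal E_j\le C\varepsilon\Omega^\alpha$.

By Lemma S2, $\|u_j\|_1\le C\varepsilon$. Young's inequality then gives
$$\|p_j+u_j\|_2=\|\zeta_{2^j}*(p_j+u_j)\|_2\le C2^{jd/2}.$$
Hence $\|y_j\|_2\le\tau_j$ once $2^{j\nu}\ge C/\varepsilon$. We may therefore choose $J\le C\log(1/\varepsilon)$ such that $2^J>C_2\Omega$ and $g_j=0$ for $j>J$.

Since $\varphi=\varphi_2*\varphi$, the bound (S2) and Lemma S2 give $\|\varphi*(Q^\circ_x-P_x)\|_1\le C\varepsilon$. Now (S11) and (S12) yield
$$\|\tilde p_x-P_x\|_1\le C\varepsilon(1+J)+C\sum_{j\le J}\mathcal E_j+\sum_{j>J}\|p_j\|_1\le C\varepsilon\Omega^\alpha.$$
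The lower bound is the last inequality in (S17). ∎

### S2.4 Proof of Proposition 3.4

(i) Here $Q^\circ_x=Q_x$. The function $y_j-p_j=u_j+v_j$ has $L^2$ norm at most $C2^{-js}$ and absolute $r$-th moment at most $C$. Splitting at radius $t$ gives
$$\|y_j-p_j\|_1\le\|u_j\|_1+C\{t^{d/2}\min(\tau_j,2^{-js})+t^{-r}\}.$$
Since $s\ge\alpha$, the minimum is at most $C\sqrt\varepsilon$. By (S1), $\|y_j-p_j\|_1\le\|u_j\|_1+C\varepsilon^{\theta/2}$. The claim follows by applying (S3) and Lemma S2 to
$$Q_x-P_x=\varphi*(Q_x-P_x)+\sum_j\zeta_{2^j}*(y_j-p_j).$$

(ii) Let all rewards be independent with the density $f$ of Section S2.2. At every input, the return then has the same even, smooth, compactly supported density $p$. For large $\omega$, set
$$Q_x=p(z)\{1+\omega^{-s}\sin(\omega z_1)\}\,dz.$$
These are probability laws with uniformly bounded supports and $H^s$ norms.

Since $\hat p$ decays rapidly, (2) gives $\|Q_x-P_x\|_k\le C\omega^{-s-\alpha}$. By Theorem 3.2(a), the residual satisfies a bound of the same order. The transform of $Q_x-P_x$ at $\omega e_1$ has modulus at least $\omega^{-s}/4$, so $W_1(Q_x,P_x)\ge\omega^{-s-1}/4$. Taking $\omega=(C/\varepsilon)^{1/(s+\alpha)}$ completes the proof. ∎
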